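# A Short Proof of Local Linear Convergence for $K$-means Clustering via Nonnegative Low-rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

$K$-means clustering has a semidefinite programming (SDP) relaxation that recovers the clusters of a Gaussian mixture down to the information-theoretic threshold. Zhuang, Chen, Yang and Zhang made this relaxation scalable through a nonnegative low-rank factorization. Their main theorem states that projected gradient descent solves the resulting augmented Lagrangian subproblems at a local linear rate. However, the proof is long: it uses the full dual certificate of the SDP and analyzes two phases, first at the optimal multiplier and then at nearby ones. In this paper, we give a short proof based on one Lipschitz estimate for the update map. After a single step, so few entries lie outside the optimal support that the indefinite part of the Hessian is negligible. We obtain the same threshold, dimension range, initialization radius and rate for every rank $r\ge K$, and the only probabilistic input is standard Gaussian concentration.

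## 1 Introduction

Dividing data into $K$ groups of nearby points is a basic task of unsupervised learning, and $K$-means is its most common formulation. Under a Gaussian mixture model, the SDP relaxation of Peng and Wei (2007) recovers the true partition at the optimal separation threshold (Chen and Yang, 2021). Unfortunately, the SDP has $n^2$ variables for $n$ data points.

Zhuang et al. (2024) replace the matrix variable by $UU^T$, where $U$ is a nonnegative $n\times r$ matrix, following Burer and Monteiro (2003) and Kulis et al. (2007). They solve this *nonnegative low-rank* (NLR) problem by an augmented Lagrangian method whose inner loop is projected gradient descent. By their Theorem 1, an inner loop started near an optimum becomes block diagonal within $O(K^3)$ steps and then contracts by a factor $1-cK^{-6}$ per step. The proof uses three propositions on the dual certificate, seven lemmas and a chain of intermediate theorems. We know of no other proof.

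**Our contributions.** We reprove this theorem without using any lemma of Zhuang et al. (2024) or of Chen and Yang (2021). Our observation is that contraction does not require block diagonal iterates. It is enough that they have *few* nonzero entries outside the blocks, and Chebyshev's inequality gives this after one step. The resulting Lipschitz estimate (Lemma 2) yields the stationary point, the linear rate, and the stability needed to bound the time at which the block form is reached. The linear rate is thus proved without a first phase, and all multipliers near the optimal one are treated together. The proof also allows larger steps and penalties, which improve $K^{-6}$ to $K^{-2}$.

**Organization.** Section 2 reviews the method and related work. Section 3 rewrites the update and explains the idea. Section 4 states the theorem. The complete proof is in the Supplementary Material.

## 2 Background on the NLR Method and Related Analyses

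Let $G_1,\dots,G_K$ partition $[n]$ into $K\ge2$ clusters of size $N=n/K$. The data are independent, with $X_i\sim\mathcal N(\mu_k,\sigma^2\mathrm{Id}_p)$ for $i\in G_k$. Let $\Theta$ and $\Theta_{\max}$ be the smallest and largest distances between two centers. The threshold for exact recovery is
$$\overline\Theta^2=4\sigma^2\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n\ \ge\ 8\sigma^2\log n .$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. With $A_{ij}=-X_i^TX_j$, the augmented Lagrangian is
$$\mathcal L_\beta(U,y)=\langle L\,\mathrm{Id}+A,UU^T\rangle+\langle y,UU^T\mathbf 1-\mathbf 1\rangle+\tfrac\beta2\|UU^T\mathbf 1-\mathbf 1\|^2 .$$
For a given multiplier $\tilde y$, it is minimized over $\Omega=\{U\in\mathbb R^{n\times r}:U\ge0,\ \|U\|^2=K\}$ by iterating $U^{t+1}=T(U^t)$, where
$$T(U)=\Pi_\Omega\big(U-\alpha\nabla_U\mathcal L_\beta(U,\tilde y)\big),\qquad \Pi_\Omega(W)=\sqrt K\,W_+/\|W_+\| .$$
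Any fixed convention may be used when $W_+=0$.

Let $\bar X_k$ be the sample mean of cluster $k$. The optimal multipliers of Chen and Yang (2021, equations (20) and (25)) are
$$\lambda=p\sigma^2+\tfrac\kappa4N\Theta^2,\qquad y_i^*=2X_i^T\bar X_k-\|\bar X_k\|^2-\lambda/N\quad(i\in G_k).\tag{1}$$
Here $\kappa\in(0,1)$ is the constant called $C_1$ by Zhuang et al. (2024). We use (1) only as a definition.

To describe the optimal factors, split the columns into nonempty groups $J_1,\dots,J_K$ of sizes $\mathbf m=(m_1,\dots,m_K)$. Put $S=\bigcup_kG_k\times J_k$, and let $\mathcal G_{\mathbf m}$ be the set of nonnegative matrices supported on $S$. Let $E\in\mathbb R^{n\times K}$ have columns $\mathbf 1_{G_k}/\sqrt N$. Let $\mathcal D$ be the space of $K\times r$ matrices whose $k$-th row is supported on $J_k$, and put
$$\mathcal R=\{R\in\mathcal D:\ R\ge0,\ RR^T=\mathrm{Id}\}.$$
The factors $U^{\mathbf a,*}$ of Zhuang et al. (2024) are the matrices $U^*=ER^*$ with $R^*\in\mathcal R$. We write $\underline a$ and $\bar a$ for the smallest and largest entries of $U^*$ on $S$.

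Several later papers address related questions. Xu et al. (2026) prove a global descent inequality for a rescaled NLR update, and Xu et al. (2025) study a second-order method for a barrier formulation. Ding, Lu and Yang (2025) prove local linear convergence of gradient descent on factorized augmented Lagrangian subproblems, without a sign constraint on the factor. For strongly convex problems, Nutini, Schmidt and Hare (2017) deduce a support identification time from a linear rate. In our setting that deduction gives a time that grows with $\log n$, so the bound $O(K^3)$ needs an entrywise argument.

## 3 Our Proposal: Contraction via Sparsity

For $i\in G_k$ put $\xi_i=X_i-\bar X_k$, and let $\Xi=\lambda^{-1/2}(\xi_1,\dots,\xi_n)$. Note that $\Xi E=0$. Substituting $X_i=\bar X_k+\xi_i$ in (1) gives
$$A+\tfrac12(y^*\mathbf 1^T+\mathbf 1y^{*T})=\lambda(B-\Xi^T\Xi),$$
where, for $i\in G_k$ and $j\in G_l$,
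$$B_{ij}=\frac1\lambda\Big[\tfrac12\|\bar X_k-\bar X_l\|^2+(\xi_i-\xi_j)^T(\bar X_k-\bar X_l)\Big]-\frac1N .\tag{2}$$
In particular, $B_{ij}=-1/N$ within a cluster.

The gradient of $\mathcal L_\beta(\cdot,\tilde y)$ is $(2A+2L\,\mathrm{Id}+\mathbf 1\bar y^T+\bar y\mathbf 1^T)U$, with $\bar y=\tilde y+\beta(UU^T\mathbf 1-\mathbf 1)$. Since $\Pi_\Omega$ ignores positive scalar factors, we may divide its argument by $1+2\alpha(\lambda-L)$, which is positive for the steps considered below. This gives $T=\Pi_\Omega\circ F$, where
$$F(U)=U-h\big(\mathrm{Id}+B-\Xi^T\Xi+eg^T+ge^T\big)U,\qquad g=z+b\,(UU^Te-e),\tag{3}$$
$$e=\frac{\mathbf 1}{\sqrt n},\qquad h=\frac{2\alpha\lambda}{1+2\alpha(\lambda-L)},\qquad b=\frac{\beta n}{2\lambda},\qquad z=\frac{\sqrt n}{2\lambda}(\tilde y-y^*).$$
Thus $L$ only rescales the step.

The obstacle to contraction is the off-diagonal blocks of $B$. They form an indefinite matrix with norm of order $K$, but their entries are only $O(1/N)$. On matrices supported on $S$ and $q\lesssim N$ further positions, they therefore act with norm $O(\sqrt{q/N})$. Moreover, $q$ is small after one step. At an optimum, $F$ is negative outside $S$ by a definite margin, so each entry that survives the projection uses up a definite part of the squared error.

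Counting errors in this way is familiar from the analysis of Lloyd's algorithm (Lu and Zhou, 2016). Restricting an operator to a union of supports is familiar from hard thresholding (Blumensath and Davies, 2009). From Zhuang et al. (2024) we keep the positive gradient outside $S$, the curvature supplied by the penalty, the comparison of $\Pi_\Omega$ with a convex projection, and the summation of the drift along the optimal set.

## 4 Theoretical Analysis

**Assumption A (Exact recovery regime).** For constants $\tilde\alpha>0$ and $C_0\ge1$,
$$\Theta\ge(1+\tilde\alpha)\overline\Theta,\qquad \Theta_{\max}\le C_0\Theta,\qquad p\le C_0\sqrt n\log n .$$
In addition, $(1-\kappa)(1+\tilde\alpha)>1$ and $K\le\frac{\kappa}{2(1-\kappa)^2}\log n$.

The last two conditions spell out the standing regime of Zhuang et al. (2024). They come from Assumption 1 of that paper, where the constant in the bound on $K$ is left unspecified. For large $n$, our bound on $K$ covers the range $K=O(\log n/\log\log n)$ in which that paper states the threshold.

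**Theorem 1 (Local convergence of projected gradient descent).** *Under Assumption A there are $c_0,c_1,c_2>0$, depending only on $(\tilde\alpha,\kappa,C_0)$, with the following property. Let $r\ge K$, let $U^*=ER^*$ have $\underline a>0$, and let*
$$0\le L\le C_0n\Theta^2,\qquad 0<\beta\le\frac{\kappa\Theta^2}{4K},\qquad 0<\alpha\le\frac{c_0}{n\Theta^2},\qquad \theta:=\frac{\alpha\beta N}{24}\ge\frac1n .\tag{4}$$
*Put $\gamma=1-\theta$, $\epsilon=c_0\theta\,\underline a\sqrt N$ and $\delta=2\lambda\theta\epsilon/n$. Fix $U^0\in\Omega$ with $\|U^0-U^*\|\le\epsilon$. With probability at least $1-c_1n^{-c_2}$, the following hold for every $\tilde y$ with $\|\tilde y-y^*\|\le\delta$.*

*(a) $T$ has a fixed point $\tilde U\in\mathcal G_{\mathbf m}$ with $\|\tilde U-U^*\|\le\epsilon/\sqrt n$. Every fixed point within $\epsilon$ of $U^*$ belongs to*
$$\mathcal M=\{\tilde UQ:\ Q\text{ orthogonal},\ \tilde UQ\in\mathcal G_{\mathbf m}\}.$$

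*(b) $\operatorname{dist}(U^{t+1},\mathcal M)\le\gamma\operatorname{dist}(U^t,\mathcal M)$ for all $t\ge1$.*

*(c) $U^t\in\mathcal G_{\mathbf m}$ for all $t\ge I:=8\|U^0_{S^c}\|_\infty/(\alpha\lambda\underline a)$.*

**Proof sketches.** The counting argument of Section 3 shows that, on sparse matrices near an optimum, $T$ is almost nonexpansive and contracts the directions transverse to the optimal set. Banach's theorem then gives the fixed point, and comparing $U^t$ with its nearest point in $\mathcal M$ gives (b). For (c), we show that every entry outside $S$ falls by a fixed amount per step until it vanishes. One noise term in this step is controlled by running the algorithm with most of the noise removed. This is a variant of the auxiliary sequences of Zhong and Boumal (2018) and Ma et al. (2020).

**Implications of the theorem.** Theorem 1 of Zhuang et al. (2024) is the case
$$\bar a\le c\,\underline a,\qquad L=O(n\Theta^2/K),\qquad \beta\asymp\Theta^2/K^3,\qquad \alpha^{-1}\asymp K^2n\Theta^2 .$$
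As in the explicit versions of that theorem (their Theorems 3 and 9), the tuning conditions are orders of magnitude with suitable constants. Since $\|U^*\|^2=K$, in this case
$$\underline a\asymp K/\sqrt{nr},\qquad 1-\gamma\asymp K^{-6},\qquad \epsilon\asymp r^{-0.5}K^{-5.5},\qquad \alpha\lambda\asymp K^{-3}.$$
Their hypothesis $\|U^0_{S^c}\|_\infty=O(K/\sqrt{nr})$ then gives $I=O(K^3)$. We recover all their conclusions, and the extra factor $\min\{1,K^{-2.5}\Theta^2/\log n\}$ in their radius is not needed. For $r>K$, uniqueness of $\tilde U$ must be understood as in (a), because every point of $\mathcal M$ is fixed.

Condition (4) also allows $\beta\asymp\Theta^2/K$ and $\alpha^{-1}\asymp n\Theta^2$. This choice gives $1-\gamma\asymp K^{-2}$, $I=O(K)$ and $\epsilon\asymp r^{-0.5}K^{-1.5}$.

# Supplementary Material

## A Proof of Theorem 1

We fix notation in A.1 and state two lemmas in A.2. Parts (a) and (b) are proved in A.3, part (c) in A.4, and the lemmas in A.5.

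### A.1 Notations

The constants $C,c$ and those in $O(\cdot)$ depend only on $(\tilde\alpha,\kappa,C_0)$. The constant $c_0$ is chosen last, sufficiently small. By enlarging $c_1$ we may assume that $n$ is large. Assumption A and (4) give
$$4n\sigma^2\le\lambda=(\kappa+o(1))\frac{N\Theta^2}4,\qquad \tfrac43\alpha\lambda\le h\le\frac{4c_0}K,\qquad b\le\frac12,\qquad \theta\le\frac{hb}{16K}.\tag{5}$$
Put
$$\omega=\underline a\sqrt N\le1,\qquad \rho=\epsilon/\sqrt n,\qquad \epsilon_t=\epsilon\gamma^t .$$
Then $\epsilon=c_0\theta\omega$, $\ \sum_{t\ge0}\epsilon_t=c_0\omega$ and $\|z\|\le\theta\rho$. We use three definitions.

- $R\in\mathcal R$ is *admissible* if $R_{k\tau}\ge\omega/2$ whenever $\tau\in J_k$. This holds if $\|R-R^*\|\le\omega/2$.
- A matrix is *$d$-sparse* if it has at most $N\big(6d/(h\omega)\big)^2$ nonzero entries outside $S$.
- $\mathcal T_R=\{ED: D\in\mathcal D,\ DR^T=0\}$ is the tangent space of $E\mathcal R$ at $ER$. We write $\Delta_{\tan}$ for the orthogonal projection of $\Delta$ onto it.

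Finally, write $\Xi=\Xi_\parallel+\Xi_\perp$, where $\Xi_\parallel$ is obtained by projecting each column onto the span of $\bar X_1,\dots,\bar X_K$. Both parts annihilate $E$ and have operator norm at most $\|\Xi\|_{\rm op}$, and $\Xi^T\Xi=\Xi_\parallel^T\Xi_\parallel+\Xi_\perp^T\Xi_\perp$.

### A.2 Properties of the data and of the update

**Lemma 1 (Gaussian estimates).** *With probability at least $1-Cn^{-c}$,*
$$\|\Xi\|_{\rm op}^2\le\frac12,\qquad |B_{ij}|+|(\Xi_\parallel^T\Xi_\parallel)_{ij}|\le\frac CN\ \ \text{for all }i,j,\qquad \sum_{j\in G_k}B_{ij}\ge1\ \ \text{for all }k\text{ and }i\notin G_k.\tag{6}$$
*Moreover, let $\nu^2=C\sqrt n/N$ with a suitable $C\ge1$. If a matrix $V$ with $n$ rows is a function of the sample means and $\Xi_\parallel$, then with probability at least $1-n^{-3}$,*
$$\|\Xi_\perp V\|\le\nu\,\|(\mathrm{Id}-EE^T)V\|.\tag{7}$$

The second lemma is deterministic.

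**Lemma 2 (Lipschitz estimate).** *Assume (6). Let $R$ be admissible and let $\|z\|\le d\le h\omega/6$. Let $U,V$ lie within distance $d$ of $ER$, and put $\Delta=U-V$.*

*(i) $T(U)$ is $d$-sparse and $\|F(U)_+\|\ge\sqrt K-3d$. Also $\|T(U)-T(V)\|\le4\|\Delta\|$ and $\|T(ER)-ER\|\le\|z\|$.*

*(ii) If $U$ and $V$ are $d$-sparse, then $\|T(U)-T(V)\|\le(1+Cd/\omega)\|\Delta\|$.*

*(iii) If in addition $\|\Delta_{\tan}\|\le\|\Delta\|/2$, then $\|T(U)-T(V)\|\le(1-2\theta+Cd/\omega)\|\Delta\|$.*

We always apply Lemma 2 with $d\le12\epsilon$. For small $c_0$ we then have $d\le h\omega/6$, and the factor in (iii) is at most $\gamma$.

We also record a fact about the projection. If $d\le1/6$ and $\|W_+\|,\|W'_+\|\ge\sqrt K-3d$, then
$$\|\Pi_\Omega(W)-\Pi_\Omega(W')\|\le(1+6d)\|W_+-W'_+\|\le2\|W-W'\|.\tag{8}$$
Indeed, $\Pi_\Omega(W)$ is $\sqrt K/(\sqrt K-3d)$ times the projection of $W_+$ onto the ball of radius $\sqrt K-3d$, and projection onto a ball is nonexpansive.

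### A.3 Linear convergence (parts (a) and (b))

This subsection assumes only (6), and it applies to every $U^0$ within $\epsilon$ of $U^*$.

**The fixed point.** Formula (3) also defines $T$ on $n\times K$ matrices. For $R\in\mathcal R$ we have $F(VR)=F(V)R$, $(WR)_+=W_+R$ and $\|WR\|=\|W\|$. Hence
$$T(VR)=T(V)R .\tag{9}$$
Let $\mathcal V$ be the set of $n\times K$ matrices within $\rho$ of $E$ that vanish wherever $E$ does. Apply Lemma 2 to the matrices $VR^*$ with $V\in\mathcal V$, taking $R=R^*$ and $d=\rho$. Their differences are orthogonal to $\mathcal T_{R^*}$, so $T$ is $\gamma$-Lipschitz on $\mathcal V$. Consequently
$$\|T(V)-E\|\le\gamma\rho+\|z\|\le\rho .$$
A $\rho$-sparse matrix is supported on $S$, because $N(6\rho/(h\omega))^2\le36c_0^2<1$. Thus $T$ maps $\mathcal V$ into itself, and Banach's theorem gives a unique fixed point $\tilde V\in\mathcal V$.

Put $\tilde U=\tilde VR^*$. The $k$-th column of $\tilde V$ is nonzero, nonnegative and supported on $G_k$. The products $R^*Q$ range over all $K\times r$ matrices with orthonormal rows. Therefore $\mathcal M=\{\tilde VR:R\in\mathcal R\}$. This set is compact, and by (9) it consists of fixed points.

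**The rate.** Let $\tilde VR^t$ be a point of $\mathcal M$ nearest to $U^t$. We show by induction that
$$\operatorname{dist}(U^t,\mathcal M)\le10\epsilon_t\quad\text{and}\quad R^t\text{ is admissible}.\tag{10}$$
The first assertion implies
$$\|U^t-ER^t\|\le10\epsilon_t+\rho\le11\epsilon .\tag{11}$$
For $t=0$, the distance is at most $2\epsilon$, and $\|R^0-R^*\|=\|ER^0-U^*\|\le12\epsilon\le\omega/2$.

Assume (10) up to time $t$, and put $\Delta=U^t-\tilde VR^t$. Since $R^t$ is admissible, it can move within $\mathcal R$ in every direction $D\in\mathcal D$ with $D(R^t)^T=0$. Minimality gives $\langle\Delta,\tilde VD\rangle=0$ for such $D$. Choosing $ED=\Delta_{\tan}$, we obtain
$$\|\Delta_{\tan}\|^2=\langle\Delta,(E-\tilde V)D\rangle\le\rho\|\Delta\|\,\|\Delta_{\tan}\|,$$
so $\|\Delta_{\tan}\|\le\|\Delta\|/2$.

Apply Lemma 2 to $U^t$ and the fixed point $\tilde VR^t$, with $d=11\epsilon$. For $t=0$, part (i) gives $\|U^1-\tilde VR^0\|\le8\epsilon\le10\epsilon_1$. For $t\ge1$, the matrix $U^t$ is $d$-sparse by part (i) at the previous step, so part (iii) gives
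$$\|U^{t+1}-\tilde VR^t\|\le\gamma\operatorname{dist}(U^t,\mathcal M).\tag{12}$$
In both cases $\operatorname{dist}(U^{t+1},\mathcal M)\le10\epsilon_{t+1}$ and $\|U^{t+1}-U^t\|\le20\epsilon_t$. Summing the steps up to time $t$ gives
$$\|R^{t+1}-R^*\|=\|ER^{t+1}-U^*\|\le11\epsilon+20c_0\omega+\epsilon\le\omega/2 .$$
This completes the induction, and (12) proves (b). Applying (10) to a constant sequence shows that every fixed point within $\epsilon$ of $U^*$ lies in $\mathcal M$. This proves (a). ∎

### A.4 Convergence to the block form (part (c))

Put $\eta=h\nu\omega$. Since $n^{-1/2}\le\nu^2\le1$ and $\epsilon\le h\omega$, we have $\|z\|\le\rho\le\nu\eta$ and $\nu\epsilon\le\eta$.

**The iterates do not align with the noise.** We claim that, with probability at least $1-Cn^{-c}$,
$$\|\Xi_\perp U^t\|\le11\eta\quad\text{for all }t\ge0 .\tag{13}$$
Call $t$ *early* if $\epsilon_t\ge\eta$. At all other times, (13) follows from (11) and $\Xi_\perp E=0$. An early time satisfies $\gamma^t\ge\nu\ge n^{-1/4}$, so $t\le n\log n$.

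Define $\hat F$ and $\hat T$ by replacing $\Xi$ with $\Xi_\parallel$ and $z$ with $0$ in (3). Let $\hat U^t$ be the iterates of $\hat T$ started at $U^0$. Lemma 2 and A.3 use only two properties of $\Xi$, namely $\Xi E=0$ and $\|\Xi\|_{\rm op}^2\le1/2$. They therefore apply to $\hat T$, for which $\tilde V=E$. Thus $\hat U^t$ is within $10\epsilon_t$ of $ER$ for some admissible $R$.

By (2), $\hat U^t$ is a function of the sample means and $\Xi_\parallel$. Apply (7) to the early $\hat U^t$ and to the $n$ coordinate vectors. We obtain an event of probability at least $1-Cn^{-c}$, not involving $\tilde y$, on which (6) holds, every column of $\Xi_\perp$ has norm at most $\nu$, and
$$\|\Xi_\perp\hat U^t\|\le10\nu\epsilon_t\quad\text{for all early }t.\tag{14}$$
We work on this event from now on.

Put $x_t=\|U^t-\hat U^t\|$, so that $x_0=0$. Suppose that $t$ is early and $x_t\le\eta$. Then $U^t$ and $\hat U^t$ are both within $12\epsilon_t$ of $ER^t$. If $t\ge1$, both are also $12\epsilon_t$-sparse, by Lemma 2(i) at the previous step and $11\epsilon_{t-1}\le12\epsilon_t$. By (8) and (14),
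$$\|T(\hat U^t)-\hat T(\hat U^t)\|\le2h\big(\|\Xi_\perp\hat U^t\|+4\|z\|\big)\le28h\nu\epsilon_t .$$
Combining this with Lemma 2(ii), or with $x_0=0$ when $t=0$, gives
$$x_{t+1}\le(1+C\epsilon_t/\omega)\,x_t+28h\nu\epsilon_t .$$
Since $\sum_t\epsilon_t=c_0\omega$, induction yields $x_t\le28c_0\exp(Cc_0)\,\eta\le\eta$ at every early time. Together with (14), this proves (13).

**Entries outside $S$ decrease.** Fix $\tau\in J_k$ and $i\notin G_k$, and write $U=U^t$ and $R=R^t$. We bound the terms of (3) at the entry $(i,\tau)$.

By (6), the rows of $B-\Xi_\parallel^T\Xi_\parallel$ have norm at most $C\sqrt{K/N}$, and $(BER)_{i\tau}\ge R_{k\tau}/\sqrt N$. Hence (11) and (13) give
$$\sqrt N\,\big[(B-\Xi_\parallel^T\Xi_\parallel)U\big]_{i\tau}\ge R_{k\tau}-C\sqrt K\epsilon,\qquad \sqrt N\,\big|[\Xi_\perp^T\Xi_\perp U]_{i\tau}\big|\le11\sqrt N\nu\eta\le C\sqrt Kh\omega .$$
By (11) we also have $\|g\|\le C\epsilon$ and $(e^TU)_\tau\le R_{k\tau}/\sqrt K+11\epsilon$. Since $U\ge0$, we have $(e^TU)_\tau\ge0$ and $g_i\ge-\|z\|-b/\sqrt n\ge-1/\sqrt n$. Therefore
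$$\sqrt N\,\big[(eg^T+ge^T)U\big]_{i\tau}\ge-R_{k\tau}/K-C\epsilon .$$
The three contributions add up to at least $R_{k\tau}/2-C\sqrt Kh\omega$. By admissibility and (5), this is at least $\omega/8$. Hence
$$F(U)_{i\tau}\le(1-h)U_{i\tau}-h\underline a/8 .$$
By Lemma 2(i), the normalization in $\Pi_\Omega$ multiplies $F(U)_+$ by at most $1+66\epsilon\le1+h$. It follows that
$$U^{t+1}_{i\tau}\le\big(U^t_{i\tau}-h\underline a/8\big)_+\quad\text{for all }t\ge0 .$$
Since $h\ge\alpha\lambda$, part (c) follows. ∎

### A.5 Proof of lemmas

*Proof of Lemma 1.* Let $\Phi$ be a $p\times n$ standard Gaussian matrix and $V$ a fixed matrix. Each of the bounds
$$\|\Phi\|_{\rm op}\le\sqrt n+\sqrt p+s,\qquad \|\Phi V\|\le(\sqrt p+s)\|V\|\tag{15}$$
fails with probability at most $\exp(-s^2/2)$. This is Gaussian concentration combined with $\mathbb E\|\Phi\|_{\rm op}\le\sqrt n+\sqrt p$ and $\mathbb E\|\Phi V\|^2=p\|V\|^2$ (Vershynin, 2012, Theorem 5.32 and Proposition 5.34). Take $s=\sqrt{6\log n}$.

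If $\sigma\Phi$ is the noise matrix of the data, then $\Xi=\sigma\lambda^{-1/2}\Phi(\mathrm{Id}-EE^T)$. The sample means are functions of $\Phi E$, so they are independent of $\Xi$. Given the means, $\Xi_\parallel$ and $\Xi_\perp$ are independent. Thus (7) follows from (15), because $\sigma^2(\sqrt p+s)^2/\lambda\le C\sqrt n/N$.

By (15) and (5), the following also hold with probability $1-O(n^{-2})$:

- $\|\Xi\|_{\rm op}^2\le1/2$;
- $\|\bar X_k-\mu_k\|\le\sigma(\sqrt p+s)/\sqrt N=o(\sigma)$ for all $k$;
- every column of $\Xi_\parallel$ has squared norm at most $\sigma^2(\sqrt K+s)^2/\lambda\le C/N$.

Choose a constant $\kappa'>\kappa$ with $(1-\kappa')(1+\tilde\alpha)>1$. For $i\in G_l$ and $k\ne l$, put $v=\bar X_l-\bar X_k$. Given the means, $\xi_i^Tv$ is centered Gaussian with variance at most $\sigma^2\|v\|^2$. Hence
$$|\xi_i^Tv|\le\tfrac12(1-\kappa')\Theta\|v\|$$
holds for all such $i$ and $k$, except with probability $2nK\exp\big(-(1-\kappa')^2\Theta^2/(8\sigma^2)\big)\le Cn^{-c}$. We have $(1-o(1))\Theta\le\|v\|\le C\Theta$, so (2) gives $|B_{ij}|\le C/N$. Since $\sum_{j\in G_k}\xi_j=0$, it also gives
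$$\sum_{j\in G_k}B_{ij}=\frac N\lambda\Big(\tfrac12\|v\|^2+\xi_i^Tv\Big)-1\ge\frac{2\kappa'}{\kappa}-1-o(1)\ge1 .\qquad∎$$

*Proof of Lemma 2.* Put $\Lambda_U\Delta=(\Delta U^T+U\Delta^T)e$ and $\Lambda=\Lambda_{ER}$. The derivative of $U\mapsto(eg^T+ge^T)U$ is $b\Lambda_U^*\Lambda_U+eg^T+ge^T$. We have $\|\Lambda\|_{\rm op}\le2$. On the ball of radius $d$ about $ER$, we also have $\|\Lambda_U-\Lambda\|_{\rm op}\le2d$ and $\|g\|\le3d$. Integrating along the segment from $V$ to $U$ gives
$$F(U)-F(V)=\Delta-h\big(\mathrm{Id}+B-\Xi^T\Xi+b\Lambda^*\Lambda\big)\Delta+O(hd\|\Delta\|).\tag{16}$$
Since $\|B\|_{\rm op}\le CK$ and $hK\le4c_0$, the map $F$ is $2$-Lipschitz on this ball.

(i) Let $W=ER-h(\mathrm{Id}+B)ER$. By (2) and (6), $W$ equals $ER$ on $S$ and is at most $-h\omega/(2\sqrt N)$ outside $S$. In particular, $W_+=ER$. Also $\|F(ER)-W\|\le2h\|z\|$, so $\|F(U)-W\|\le3d$.

Each positive entry of $F(U)$ outside $S$ contributes at least $h^2\omega^2/(4N)$ to $\|F(U)-W\|^2$. Hence $T(U)$ is $d$-sparse. Moreover $\|F(U)_+\|\ge\sqrt K-3d$, and the two remaining bounds follow from (8).

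(ii) Let $\Sigma$ be the union of $S$ and the supports of $U$, $V$, $T(U)$ and $T(V)$. Then
$$q:=|\Sigma\setminus S|\le4N\big(6d/(h\omega)\big)^2\le4N .$$
A subscript $\Sigma$ or $S$ means that all other entries are set to zero. Both $F(U)_+$ and $F(V)_+$ vanish outside $\Sigma$, so (8) gives
$$\|T(U)-T(V)\|\le(1+6d)\,\|(F(U)-F(V))_\Sigma\| .$$

Let $\mathcal P\Delta=EE^T\Delta_S$ be the orthogonal projection onto $E\mathcal D$. By (2), $(B\Delta_S)_S=-\mathcal P\Delta$. In a column $\tau\in J_k$, the set $\Sigma$ contains $G_k$ and at most $q$ other rows. The corresponding principal submatrix of $B$ has at most $2qN+q^2\le6qN$ entries outside $G_k\times G_k$, each of size at most $C/N$. Since $\Delta$ is supported on $\Sigma$, bounding the operator norm by the Frobenius norm gives
$$\|(B\Delta)_\Sigma+\mathcal P\Delta\|\le C\sqrt{q/N}\,\|\Delta\|\le\frac{Cd}{h\omega}\|\Delta\| .$$
We may thus replace $B$ by $-\mathcal P$ in the restriction of (16) to $\Sigma$. This yields
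$$\|T(U)-T(V)\|\le(1+6d)\Big(\|\Delta-h\mathcal H\Delta\|+\frac{Cd}\omega\|\Delta\|\Big),\qquad \mathcal H=\mathrm{Id}-\mathcal P-\Xi^T\Xi+b\Lambda^*\Lambda .\tag{17}$$
Put $\Delta_0=\Delta-\mathcal P\Delta$. Since $\Xi\Delta=\Xi\Delta_0$ and $b\le1/2$, every matrix $\Delta$ satisfies
$$\langle\mathcal H\Delta,\Delta\rangle=\|\Delta_0\|^2-\|\Xi\Delta_0\|^2+b\|\Lambda\Delta\|^2\ge b\big(\|\Delta_0\|^2+\|\Lambda\Delta\|^2\big).\tag{18}$$
Thus $\mathcal H$ is self-adjoint with $0\preceq\mathcal H\preceq3\,\mathrm{Id}$. As $h\le1/3$,
$$\|\Delta-h\mathcal H\Delta\|^2\le\|\Delta\|^2-h\langle\mathcal H\Delta,\Delta\rangle\le\|\Delta\|^2 .\tag{19}$$
Together with (17), this proves (ii).

(iii) Decompose orthogonally $\Delta=\Delta_{\tan}+E\operatorname{diag}(x)R+\Delta_0$, with $x\in\mathbb R^K$. Direct substitution gives $\Lambda\Delta_{\tan}=0$ and $\Lambda(E\operatorname{diag}(x)R)=2Ex/\sqrt K$. Hence
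$$2\|x\|/\sqrt K\le\|\Lambda\Delta\|+2\|\Delta_0\| .$$
By the hypothesis on $\Delta_{\tan}$ and (18),
$$\tfrac34\|\Delta\|^2\le\|x\|^2+\|\Delta_0\|^2\le3K\big(\|\Delta_0\|^2+\|\Lambda\Delta\|^2\big)\le\frac{3K}b\langle\mathcal H\Delta,\Delta\rangle .$$
By (5), this gives $h\langle\mathcal H\Delta,\Delta\rangle\ge4\theta\|\Delta\|^2$. Then (19) yields $\|\Delta-h\mathcal H\Delta\|\le(1-2\theta)\|\Delta\|$, and (17) proves (iii). ∎

## B Discussion

Like the main theorem of Zhuang et al. (2024), Theorem 1 concerns equal cluster sizes. We have not treated the unbalanced extension in their appendix.

Both statements specify $U^0$ before the probability is taken. The proof of their Lemma 3 applies a Gaussian tail bound to the current error as if it were a fixed vector. The iterates depend on the noise, and the comparison sequence in A.4 accounts for this.

If $U^0$ itself depends on the data, parts (a) and (b) still hold. By (11) and Lemma 2(i), the block form is then reached within $O(\theta^{-1}\log n)$ steps. The next example, which is not part of the proof, shows that no bound independent of $n$ is possible in that setting.

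**Proposition 1 (Data-dependent initialization).** *Let $K=r=2$, $\sigma=1$, $p=\lfloor\sqrt n\rfloor$, $\Theta=2\overline\Theta$, $\kappa=1/4$ and $\tilde y=y^*$. Assume (4), with $\alpha n\Theta^2$ and $\beta/\Theta^2$ constant. There is a data-dependent $U^0\in\Omega\cap\mathcal G_{\mathbf m}$ with $\|U^0-E\|=O(n^{-1/8})$ such that, for each fixed $t$, the probability that $U^t$ and $U^{t+1}$ both lie in $\mathcal G_{\mathbf m}$ tends to zero.*

*Proof.* All estimates below hold with probability tending to one. Here $h\asymp1$ and $\lambda\asymp n\log n$, so $\Gamma=\Xi^T\Xi$ has operator norm $o(1)$.

Fix $i\in G_2$. Let $w$ be the $i$-th column of $\Gamma$ with its entries outside $G_1$ set to zero. Given $\xi_i$, the remaining entries are i.i.d. Gaussians minus their average. Hence $E^Tw=0$, $\|w\|\asymp\sqrt{np}/\lambda$ and $\|w\|_\infty=O(\sqrt{\log n/n})\|w\|$. By (15), the whole column has norm $O(\|w\|)$. Put
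$$s=n^{-1/8},\qquad H=(w/\|w\|,\,0),\qquad U^0=\Pi_\Omega(E+sH),\qquad \chi=1-h-hb/2 .$$

At $E$ we have $\Lambda^*\Lambda H=(w,w)/(2\|w\|)$. The matrix $BH$ vanishes on $S$ and has entries $O(n^{-1/2})$. For $0<s'\le s$, (16) therefore shows that $F(E+s'H)$ is within $o(s)$ of a matrix that equals $E+\chi s'H\ge0$ on $S$ and is negative elsewhere. By (8) and Lemma 2(i), $U^t=E+s\chi^tH+o(s)$ for each fixed $t$.

Put $u=s\|w\|$, and note that $u\gg n^{-1/2}$. Row $i$ of (3) now reads
$$F(U^t)_{i\tau}=(1-h)U^t_{i\tau}+h\chi^tu\,\mathbf 1\{\tau=1\}-hb\,\big(U^t(U^t)^Te\big)_i\,(e^TU^t)_\tau+o(u).$$
The third term is nonpositive, so induction gives $U^t_{i2}=o(u)$. If $U^t_{i1}=0$, the third term is itself $o(u)$. Then $F(U^t)_{i1}>0$, and $U^{t+1}\notin\mathcal G_{\mathbf m}$. ∎
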